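# How the Inner Step Size Governs the Global Optimality of Model-Agnostic Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-agnostic meta-learning (MAML) for reinforcement learning, where the inner level takes one proximal policy optimization step of size $\eta$. Wang, Cai, Yang and Wang (2020) bound the optimality gap of a stationary point by the error of approximating a target that has the meta-gradient in its denominator. We prove a bound whose target is a likelihood ratio plus a correction. The correction is bounded for every MDP once $\eta\gamma<2$, where $\gamma$ is the discount factor, so the admissible steps do not vanish as the horizon grows. For one task, suboptimal stationary points first appear at a value of $\eta\gamma$ in $[2,4]$, and exactly at $4$ when $\gamma\le 1/2$. For tasks whose rewards differ by $\delta$, the worst-case gap is $\Theta(\eta\delta^2)$ at fixed horizon and coverage, and improving this order is NP-hard. For contextual bandits with arbitrary rewards and effective step $k$, the worst-case gap is $(1+o(1))k^3/256$, and it is zero when the tasks are diverse enough.

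## 1 Introduction

MAML (Finn et al., 2017) learns a prior that performs well after a short adaptation to each task. Its meta-objective $L$ is nonconcave, so gradient methods only promise a stationary point. The question is how good such a point is.

The main theorem of Wang et al. (2020) addresses this question for meta-reinforcement learning (meta-RL), with one step of proximal policy optimization (PPO) as the adaptation. For features $\phi$ and an $\epsilon$-stationary point $\omega$, it has the form
$$L(\theta^*)-L(\omega)\le R\epsilon+\text{const}\cdot\inf_{\|v\|_2\le R}\|f_\omega-\phi^\top v\|.$$
The target $f_\omega$ is a quotient. Its numerator integrates to the optimality gap, and its denominator is the density of the functional meta-gradient. With tabular features, this denominator vanishes identically at a stationary point. The theorem therefore does not decide whether stationary points are good, even when the features represent every function.

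We answer this question. Rich features alone do not suffice, and the inner step size determines how far they fall short.

**Challenge.** Two effects separate MAML from ordinary policy optimization.

- The adapted policy depends on the prior through its value function, which can make the adaptation map singular. Treating this dependence as a small perturbation requires a step that vanishes as the horizon grows.
- Tasks with common dynamics collapse to a single MDP when $\eta=0$. For $\eta>0$, each task moves the prior in its own direction, and this reduction fails.

**Contribution.** Rewards lie in $[0,1]$ throughout.

1. We bound the optimality gap using a target that involves no division by the gradient (Theorem 3.7). We control this target in a step-size range that does not vanish with the horizon (Theorem 3.5).
2. We show that this range is optimal within a factor of two, and find the exact threshold for $\gamma\le1/2$ (Theorem 4.1).
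3. We determine the order of the gap that adaptation creates between tasks with common dynamics (Theorem 4.2).
4. For contextual bandits, we obtain a bound with the optimal leading constant and no similarity assumption (Theorem 5.1).

The results have limits. Theorem 3.7 uses a state-coverage condition in place of the regularity condition of Wang et al. (2020). We do not claim that its dependence on the horizon or on transition heterogeneity is optimal. The exact threshold for $\gamma>1/2$ remains open. We assume exact gradients, as they do, and we do not treat supervised learning.

**Related Work.** Fallah et al. (2021) and Beikmohammadi et al. (2026) prove convergence of meta-RL to stationary points. Xu and Zhu (2024) compare adapted policies with the optimum of each task. They assume a bound on the meta-objective gap in terms of the gradient, citing Wang et al. (2020).

The idea of transferring a benign landscape through an invertible adaptation map is due to Molybog and Lavaei (2020). They require a step below the inverse Hessian norm, and they exhibit spurious minima for several linear-quadratic tasks. For such tasks, Toso et al. (2024) obtain a bias quadratic in the heterogeneity, under smallness conditions on both the step and the heterogeneity. Jin et al. (2022) and Labbi et al. (2025) study a shared policy without adaptation, and the averaged MDP that we use appears in the former.

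Our proofs build on gradient domination for one MDP (Kakade and Langford, 2002; Agarwal et al., 2021). They also use the total-variance bound for returns (Azar et al., 2013), in an argument modeled on Khasminskii's lemma. Undoing a PPO step amounts to solving a Boltzmann fixed-point equation, so our single-task counterexample is related to the multiple fixed points found by Asadi and Littman (2017).

**Notation.** For functions on $\mathcal S\times\mathcal A$, write $\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$ and $\|f\|_\star=\sup_s\sum_a|f(s,a)|$. Products of functions are pointwise. An unmarked norm is the supremum norm or the operator norm it induces. For a measure $\zeta$, we write $\zeta u=\int u\,d\zeta$, and $\|\zeta\|_1$ is its total variation norm. The norm of $L_1(\varrho)$ is $\|\cdot\|_{1,\varrho}$.

## 2 Background

### 2.1 Reinforcement Learning

A task is an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\zeta)$ with a measurable state space, a finite action space, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\zeta$. Other bounded rewards reduce to this case by rescaling $r$ and $\eta$.

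We encode a task as $M=(K,c,\zeta)$, where $K=\gamma P$ and $c=(1-\gamma)r$. For a policy $\pi$, let $K_\pi u=\langle\pi,Ku\rangle$ and
$$V^\pi=(I-K_\pi)^{-1}\langle\pi,c\rangle,\quad Q^\pi=c+KV^\pi,\quad A^\pi=Q^\pi-V^\pi,\quad J(\pi)=\zeta V^\pi. \tag{2.1}$$
Then $V^\pi,Q^\pi\in[0,1]$. The state visitation measure is $\nu_\pi=(1-\gamma)\zeta(I-K_\pi)^{-1}$, and the state-action visitation measure is $\sigma_\pi=\nu_\pi\cdot\pi$.

### 2.2 Meta-Learning

Fix $\eta>0$. One PPO step sends a prior $\pi$ to
$$\pi^+=\pi w,\qquad w=e^{\eta Q^\pi}/\langle\pi,e^{\eta Q^\pi}\rangle\in[e^{-\eta},e^\eta]. \tag{2.2}$$
We write $V,Q,A$ for the functions of $\pi$, and $V^+,Q^+,A^+$ for those of $\pi^+$. Let $F_M(\pi)=J(\pi^+)$. The meta-objective of tasks $M_1,\dots,M_n$ is
$$L(\pi)=\frac1n\sum_{i=1}^nF_{M_i}(\pi).$$

The prior is parameterized as $\pi_\theta\propto\exp(\phi^\top\theta/\tau)$, with bounded features $\phi$, and we write $L(\theta)=L(\pi_\theta)$. A parameter $\omega$ is $\epsilon$-stationary if $\|\nabla L(\omega)\|_2\le\epsilon$. This is the setting of Wang et al. (2020). *Tabular features* are the indicators of the state-action pairs of a finite MDP.

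## 3 Meta-Reinforcement Learning

We first compute the meta-gradient, and then use it to bound the optimality gap.

### 3.1 Problem Setup

Let $H=1/(1-\max_i\gamma_i)$.

**Definition 3.1 (Mean Task and Heterogeneity).** The mean task is $\bar M=(\bar K,\bar c,\bar\zeta)=\frac1n\sum_iM_i$. It is an MDP with rewards in $[0,1]$ and discount $\bar\gamma=\frac1n\sum_i\gamma_i$. Let
$$q_i=\frac{\|c_i-\bar c\|}{1-\bar\gamma},\qquad p_i=H\bigl(\|K_i-\bar K\|+\|\zeta_i-\bar\zeta\|_1\bigr).$$
Let $\delta_r$ and $\delta_P$ be the root mean squares of $(q_i)$ and $(p_i)$, and set
$$\mathcal E=(\delta_P+\eta\delta_r)(\delta_P+\delta_r).$$

If only the rewards differ, then $q_i=\|r_i-\bar r\|$ and $\mathcal E=\eta\delta_r^2$.

Fix a prior $\pi$. For a bounded function $x$ on $\mathcal S\times\mathcal A$, define
$$u_x=(I-K_\pi)^{-1}\langle x,A\rangle,\qquad D_M[x]=\zeta(I-K_{\pi^+})^{-1}\langle wx+\eta\pi^+Ku_x,\;A^+\rangle, \tag{3.1}$$
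and let $D[x]=\frac1n\sum_iD_{M_i}[x]$.

**Proposition 3.2 (Gradient of Meta-Objective).** The derivative of $L$ along a path of policies through $\pi$ with velocity $x$ is $D[x]$. Also, $D[\pi g]=0$ for every bounded function $g$ of the state. In particular, at $\pi=\pi_\omega$,
$$\nabla L(\omega)^\top v=D[\pi\,\phi^\top v/\tau].$$

The proof is in §B.1. Each resolvent in (3.1) has mass $1/(1-\gamma)$. These factors are absent from the gradient formula of Wang et al. (2020), and we restore them.

Let $\sigma_i$ be the state-action visitation measure of the adapted policy in task $i$. Let $\varsigma_i$ be that of $\pi$ in task $i$, started from $\int P_i(\cdot\,|\,s,a)\,d\sigma_i$; this is their meta-visitation measure. Set $\varrho=\frac1{2n}\sum_i(\sigma_i+\varsigma_i)$.

**Lemma 3.3 (From Targets to Features).** Let $\omega$ be $\epsilon$-stationary and $\pi=\pi_\omega$. For all $h\in L_1(\varrho)$ and $R>0$,
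$$D[\pi h]\le R\epsilon+2H(1+\eta H)\inf_{\|v\|_2\le R}\|h-\phi^\top v/\tau\|_{1,\varrho}.$$

The proof is in §B.2. With the horizon factors restored, the target $h=f_\omega/\tau$ makes $D[\pi h]$ equal to the gap by definition, whenever $f_\omega$ is defined. Lemma 3.3 and the Cauchy–Schwarz inequality then return the earlier theorem, up to constants. Our aim is a target whose size is controlled in advance.

### 3.2 Theoretical Results

In this subsection, value functions, visitation measures and adapted policies refer to the mean task.

**Definition 3.4 (Stability Constant).** For a prior $\pi$, let
$$Tu=\langle\pi(1-\eta A),\bar Ku\rangle,\qquad \Lambda(\pi)=\|(I-T)^{-1}\|.$$
Set $\Lambda(\pi)=\infty$ if $I-T$ is not invertible on bounded functions.

The weights $\pi(1-\eta A)$ sum to one but may be negative, so $T$ need not be a contraction.

**Theorem 3.5 (Stability of Adaptation).**

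(i) If $\eta A\le1$ everywhere, then $\Lambda(\pi)\le1/(1-\bar\gamma)$.

(ii) If $\eta\bar\gamma<2$, then every policy satisfies
$$\Lambda(\pi)\le\frac{2}{(1-\bar\gamma^2)(1-\eta^2\bar\gamma^2/4)}.$$

(iii) If either constant, $1$ in (i) or $2$ in (ii), is increased, then $\Lambda(\pi)$ can be infinite.

The proof is in §A.1.

Let $\pi^*$ be any comparator policy, for instance $\pi_{\theta^*}$, and let $\mu=(\pi^*)^+$.

**Assumption 3.6 (State Coverage).** The density $\rho=d\nu_\mu/d\nu_{\pi^+}$ exists and satisfies $\rho\le C$.

This condition concerns a single MDP. Since $\nu_{\pi^+}\ge\bar\zeta/H$, it holds with $C=H\|d\nu_\mu/d\bar\zeta\|$ whenever that quantity is finite.

For $\pi=\pi_\omega$ with $\Lambda=\Lambda(\pi)<\infty$, define
$$h_\omega=\frac{d\sigma_\mu}{d\sigma_{\pi^+}}-\eta\bar K(I-T)^{-1}\langle\rho\mu/w,A\rangle,\qquad X=Ce^\eta(1+2\eta\Lambda). \tag{3.2}$$
The second term of $h_\omega$ is at most $X/2$ in absolute value, and $\|\pi h_\omega\|_\star\le X$, however small the gradient is.

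**Theorem 3.7 (Optimality Gap with a Controlled Target).** Let $\omega$ be $\epsilon$-stationary. Suppose that Assumption 3.6 holds and that $\Lambda(\pi_\omega)<\infty$, which is automatic if $\eta\bar\gamma<2$. Then, for all $R>0$,
$$L(\pi^*)-L(\omega)\le \underbrace{R\epsilon}_{\rm(i)}+\underbrace{2H(1+\eta H)\inf_{\|v\|_2\le R}\|h_\omega-\phi^\top v/\tau\|_{1,\varrho}}_{\rm(ii)}+\underbrace{\Gamma\mathcal E}_{\rm(iii)},$$
where $\Gamma=2\cdot10^4\,XH^3e^{3\eta}$.

The proof is in §A.2.

Term (i) measures stationarity. Term (ii) measures representation power, and it vanishes for tabular features once $R\ge\tau\|h_\omega\|_2$. Term (iii) vanishes for identical tasks, and Theorem 4.2 shows that richer features cannot remove it. The theorem does not require the heterogeneity to be small.

The features enter only through Proposition 3.2. The theorem therefore also holds for a nonlinear energy function that is differentiable at $\omega$ in the supremum norm, with its gradient in place of $\phi$.

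**Corollary 3.8 (Gradient Domination and Convergence).** Suppose that $\eta\bar\gamma<2$ and that Assumption 3.6 holds for all pairs of policies with the same $C$. Define $X$ using the bound in Theorem 3.5(ii). Then every policy $\pi$ satisfies
$$\sup L-L(\pi)\le X\sup_{\pi'}D[\pi'-\pi]+\Gamma\mathcal E.$$
For finite $\mathcal S$ and $\alpha\in(0,1]$, iterate $\pi\leftarrow(1-\alpha)\pi+\alpha\pi'$, where $\pi'$ attains the supremum on the right. After $N$ steps, the gap is at most
$$\Gamma\mathcal E+e^{-\alpha N/X}+O(\alpha XH^4e^{4\eta}).$$

The proof is in §A.3.

## 4 Tightness

We show that both the step-size restriction and term (iii) are needed.

Let $\beta^*(\gamma)$ be the infimum of $\eta\gamma$ over all instances with discount $\gamma$ that have a suboptimal stationary point. Here an instance is one finite MDP with tabular features and a fully supported initial distribution.

**Theorem 4.1 (Critical Step Size).** For every $\gamma\in(0,1)$, we have $2\le\beta^*(\gamma)\le4$. Whenever $\eta\gamma>4$, a two-state MDP has a suboptimal local maximum at a finite parameter. If $\gamma\le1/2$, then $\beta^*(\gamma)=4$.

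The proof is in §A.4.

**Theorem 4.2 (Cost of Adaptation).** There is an absolute constant $c_0>0$ such that the following holds for all $\eta,\delta\in(0,1]$. Consider pairs of finite MDPs that differ only in their rewards, with $\gamma=1/2$, $\delta_r\le\delta$, and $C\le2$ for all pairs of policies.

(i) For one such pair with tabular features, $\theta=0$ is stationary and has gap at least $c_0\eta\delta^2$. The same pair has a local maximizer of $L$ over all policies with at least this gap.

(ii) For fixed rational $\eta$ and $\delta$, it is NP-hard to find a policy with gap at most $c_0\eta\delta^2$ for a given pair.

The proof is in §A.5.

On this class, $\Gamma$ is bounded by an absolute constant. The worst-case gap of stationary points is therefore $\Theta(\eta\delta^2)$, and no polynomial-time algorithm achieves a smaller order unless P = NP. At $\eta=0$ these instances reduce to a single MDP, so the difficulty comes entirely from adaptation.

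## 5 Contextual Bandits

Suppose now that the tasks share $(P,\gamma,\zeta)$ and that $P(\cdot\,|\,s,a)$ does not depend on $a$. The rewards are arbitrary. The adapted policy of task $i$ is proportional to $\pi e^{kr_i}$, where $k=\eta(1-\gamma)$.

**Theorem 5.1 (Cubic Law).**

(i) For all $k>0$ and all policies $\pi,\pi^*$,
$$L(\pi^*)-L(\pi)\le D[\pi^*-\pi]+\frac{(e^{k^2/16}-1)^2}{k}. \tag{5.1}$$

(ii) With tabular features, the supremum of the gap over all instances and all stationary points is $(1+o(1))k^3/256$ as $k\to0$.

(iii) The last term of (5.1) can be dropped if, for all states $s$ and all distributions $p,p'$ on $\mathcal A$,
$$\Bigl(\frac1n\sum_i\langle p-p',r_i(s,\cdot)\rangle^2\Bigr)^{1/2}\ge\frac{9k}{2}\|p-p'\|_1.$$

The proof is in §A.6.

For general features, Lemma 3.3 bounds $D[\pi^*-\pi_\omega]$ using the target $\pi^*/\pi_\omega$. At $k=1$, the last term of (5.1) is below $0.0042$, for any number of tasks and actions. Part (iii) gives exact global optimality of tabular stationary points from task diversity instead of task similarity.

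## A Proof of Main Result

### A.1 Proof of Theorem 3.5

We drop the bars.

**Part (i).** The weights $\pi(1-\eta A)$ form a policy, so $\|T\|\le\gamma$.

**Part (ii).** Let $W=V(1-V)$, $\Sigma=\langle\pi,A^2\rangle$ and $P_\pi=K_\pi/\gamma$. Concavity of $t(1-t)$ gives $Q(1-Q)\ge\gamma PW$. Since $\langle\pi,Q(1-Q)\rangle=W-\Sigma$, we obtain
$$\Sigma+\gamma P_\pi W\le W. \tag{A.1}$$

Set
$$b=\eta\gamma/2,\qquad \kappa=(1-\gamma^2)(1-b^2),\qquad \psi=1-b^2+4b^2W\in[1-b^2,1].$$
Let $|T|$ be the positive operator with weights $\pi|1-\eta A|$. The Cauchy–Schwarz inequality, the bound $\psi\le1$ and (A.1) give
$$\bigl(|T|\sqrt\psi\bigr)^2\le\gamma^2(1+\eta^2\Sigma)P_\pi\psi\le\gamma^2P_\pi\psi+4b^2\Sigma\le\gamma^2(1-b^2)+4b^2W=\psi-\kappa.$$
Because $\psi\le1$, it follows that
$$|T|\sqrt\psi\le\sqrt\psi-\kappa/2\le(1-\kappa/2)\sqrt\psi.$$
As $\psi$ is bounded away from zero, $\sum_tT^t$ converges in operator norm. Telescoping the first inequality gives $\frac\kappa2\sum_t|T|^t1\le\sqrt\psi\le1$. Hence $\Lambda\le2/\kappa$.

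**Part (iii).** Take two states. One action pays $1$ and switches the state, and the other pays $0$ and keeps it. Under the uniform policy, $V=1/2$ and $A=\pm(1-\gamma)/2$. For $u=(1,-1)$, we get $Tu=\frac12\eta\gamma(1-\gamma)u$. So $\Lambda=\infty$ at $\eta\gamma=2/(1-\gamma)$, which tends to $2$ as $\gamma\to0$.

The example for the constant $1$ is in §A.4. ∎

### A.2 Proof of Theorem 3.7

We prove the following for every policy $\pi$ that satisfies Assumption 3.6 and $\Lambda(\pi)<\infty$. In the mean task, set
$$y=\rho\mu/w,\qquad u=(I-T)^{-1}\langle y,A\rangle,\qquad x=y-\eta\pi\bar Ku.$$
Then
$$\bigl|L(\pi^*)-L(\pi)-D[x]\bigr|\le\Gamma\mathcal E. \tag{A.2}$$
For $\pi=\pi_\omega$ we have $x=\pi h_\omega$, so the theorem follows from (A.2) and Lemma 3.3.

We will use the bounds
$$\|y\|_\star\le Ce^\eta,\qquad\|u\|\le\Lambda Ce^\eta,\qquad\|x\|_\star\le X,\qquad X\ge1. \tag{A.3}$$
Keep $\pi,\pi^*,x$ fixed, and define $\Phi(M)=F_M(\pi^*)-F_M(\pi)-D_M[x]$. The left side of (A.2) is $|\frac1n\sum_i\Phi(M_i)|$.

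**Step 1: $\Phi(\bar M)=0$.** By the definition of $T$,
$$\langle x,A\rangle=(I-T)u-\eta\langle\pi A,\bar Ku\rangle=(I-\bar K_\pi)u.$$
Thus $u_x=u$, and $wx+\eta\pi^+\bar Ku_x=wy=\rho\mu$. By (3.1) and Lemma C.1,
$$D_{\bar M}[x]=\frac1{1-\bar\gamma}\int\langle\mu,A^+\rangle\,d\nu_\mu=J(\mu)-J(\pi^+).$$

**Step 2: a bound for complex tasks.** Fix $i$ and let $e_i=4p_i+2\eta\sqrt H(p_i+q_i)$. If $e_i=0$, then $M_i=\bar M$ and this task contributes nothing, so assume $e_i>0$.

For complex $z$ with $|z|\le1/e_i$, set $M_z=\bar M+z(M_i-\bar M)$. Define all quantities for $M_z$ by (2.1), (2.2) and (3.1). Write $g=1-\bar\gamma\ge1/H$, $p=|z|p_i\le1/4$ and $q=|z|q_i$. Then
$$\|K_z-\bar K\|\le gp,\quad \|K_z\|\le1-\tfrac34g,\quad\|c_z\|\le g(1+q),\quad\|\zeta_z\|_1\le\tfrac54.$$

The next estimates hold for either prior, $\pi$ or $\pi^*$. From
$$Q_z-Q_0=(c_z-\bar c)+(K_z-\bar K)V_0+K_z\langle\pi,Q_z-Q_0\rangle,$$
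we get $\|Q_z-Q_0\|\le\frac43(p+q)$. Hence $t:=\eta\|Q_z-Q_0\|\le2/(3\sqrt H)$, and $\cos t\ge1-g/4$.

Every number $e^{\eta Q_z(s,a)}$ has argument in $[-t,t]$. Therefore
$$|\langle\pi,e^{\eta Q_z}\rangle|\ge\cos t\cdot\langle\pi,|e^{\eta Q_z}|\rangle,$$
which is bounded away from zero. Consequently,
$$\|\pi_z^+\|_\star\le\frac1{1-g/4}\le\frac43,\qquad\|w_z\|\le\frac{e^{\eta+2t}}{\cos t}\le6e^\eta,\qquad\|K_{z,\pi_z^+}\|\le\frac{1-3g/4}{1-g/4}\le1-\frac g2.$$
All Neumann series converge with a margin, so $z\mapsto\Phi(M_z)$ is holomorphic on a neighborhood of the disc.

The resolvent of $K_{z,\pi_z^+}$ has norm at most $2/g$. This gives $\|V_z^+\|\le3(1+q)$ and $\|A_z^+\|\le7(1+q)$. Also, $\eta\|A_z\|\le\eta+2t\le2e^\eta$, so in $M_z$ we have $\eta\|u_x\|\le\frac83He^\eta X$. Thus
$$\|w_zx+\eta\pi_z^+K_zu_x\|_\star\le10He^\eta X,\qquad |D_{M_z}[x]|\le175H^2e^\eta X(1+q).$$
Each of the two values of $F_{M_z}$ has modulus at most $4(1+q)$. Therefore
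$$|\Phi(M_z)|\le B(1+q_i/e_i),\qquad B=200H^2e^\eta X. \tag{A.4}$$

**Step 3: averaging.** Write $\Phi(M_z)=\sum_{j\ge1}a_{i,j}z^j$. By (A.4) and Cauchy's estimate,
$$|a_{i,j}|\le B(e_i+q_i)e_i^{j-1}.$$

If $e_i\le1/2$, summing over $j\ge2$ gives $|\Phi(M_i)-a_{i,1}|\le2Be_i(e_i+q_i)$.

If $e_i>1/2$, we use that $M_i$ is itself an MDP. Then (3.1) gives $|\Phi(M_i)|\le1+H(e^\eta+\eta H)X\le B$, so $|\Phi(M_i)-a_{i,1}|\le B(1+e_i+q_i)$.

In both cases,
$$|\Phi(M_i)-a_{i,1}|\le6Be_i(e_i+q_i)\le96BH(1+\eta)^2(p_i+\eta q_i)(p_i+q_i).$$

The function $(z_1,\dots,z_n)\mapsto\Phi\bigl(\bar M+\sum_iz_i(M_i-\bar M)\bigr)$ is holomorphic near the origin and constant on the diagonal. Hence $\sum_ia_{i,1}=0$. Averaging over $i$ with the Cauchy–Schwarz and Minkowski inequalities, and using $1+\eta\le e^\eta$, proves (A.2). ∎

### A.3 Proof of Corollary 3.8

With the notation of §A.2,
$$x+\pi\bigl(X-\langle x,1\rangle\bigr)=y+\pi\bigl(X-\langle y,1\rangle+\eta\bar K_\pi u-\eta\bar Ku\bigr).$$
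By (A.3), this function is nonnegative. It sums to $X$ at every state, so it equals $X\pi'$ for a policy $\pi'$. Proposition 3.2 gives $D[x]=X\,D[\pi'-\pi]$, and the first claim follows from (A.2).

Along any twice differentiable path of policies,
$$(I-K_\pi)\dot V=\langle\dot\pi,Q\rangle,\qquad(I-K_\pi)\ddot V=\langle\ddot\pi,Q\rangle+2\langle\dot\pi,K\dot V\rangle. \tag{A.5}$$
On a segment between two policies, this gives $\|\dot Q\|\le2H$ and $\|\ddot Q\|\le8H^2$. The denominator in (2.2) is at least one, so $\|\dot\pi^+\|_\star=O(e^{2\eta}H)$ and $\|\ddot\pi^+\|_\star=O(e^{4\eta}H^2)$. Applying (A.5) to the path $\pi^+$ yields $|\ddot L|\le S$, with $S=O(e^{4\eta}H^4)$.

Thus $\Delta_t=\sup L-L(\pi_t)-\Gamma\mathcal E$ satisfies
$$\Delta_{t+1}\le(1-\alpha/X)\Delta_t+S\alpha^2/2.$$
Iterating from $\Delta_0\le1$ proves the second claim. ∎

### A.4 Proof of Theorem 4.1

The bound $\beta^*\ge2$ follows from Theorems 3.5(ii) and 3.7, with $\epsilon=\mathcal E=0$ and $R$ large.

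**Upper bound.** Take a state $s$ and an absorbing state that always pays $1$. At $s$, action $1$ pays $1$ and moves to the absorbing state. Action $0$ pays $0$ and stays at $s$.

Let $p=\pi(1\,|\,s)$ and $v=V(s)$. Then $Q(s,1)-Q(s,0)=1-\gamma v$ and $\operatorname{logit}v=\operatorname{logit}p-\log(1-\gamma)$. Hence
$$\operatorname{logit}V^+(s)=\operatorname{logit}v+\eta(1-\gamma v).$$
The derivative with respect to $\operatorname{logit}v$ is $1-\eta\gamma v(1-v)$.

For $\eta\gamma>4$, this derivative has two roots $v_-<v_+$, and $v_-$ is a local maximum. Both roots are suboptimal, because $L<1=\sup L$ at every finite parameter.

At $v_+$, we have $\eta\max A=\eta(1-v_+)=1/(\gamma v_+)$. This tends to $1$ as $\gamma\to1$ and $\eta\to\infty$. Theorem 3.7 forces $\Lambda=\infty$ at $v_+$, which completes the proof of Theorem 3.5(iii).

**Lower bound for $\gamma\le1/2$.** Let $\eta\gamma<4$, and let $\pi=\pi_\omega$ be stationary. Put $d=\nu_{\pi^+}/(1-\gamma)>0$, and define a row vector $m$ by
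$$m(I-K_\pi)=\sum_{s,a}d(s)\pi^+(a\,|\,s)A^+(s,a)K(\cdot\,|\,s,a).$$
By (3.1), $D[x]=\sum_{s,a}x\,(dwA^++\eta mA)$. So stationarity means
$$dwA^+=-\eta mA. \tag{A.6}$$
Substituting (A.6) into the definition of $m$ gives $m=mT$.

Let $G=V^+-V$. Since $\langle\pi^+,A\rangle\ge0$, Lemma C.1 gives $G\in[0,1]$. Define
$$\underline u=\tfrac16(4G-1)_+,\qquad\overline u=1-\gamma+\gamma V.$$
Then $0\le\underline u\le1/2\le\overline u\le1$. We claim that every $u$ with $\underline u\le u\le\overline u$ satisfies:

(a) $Tu<\overline u$ at every state;

(b) $Tu\ge\underline u$ at every state where $m>0$.

Given the claim, take $u=\overline u$ where $m<0$ and $u=\underline u$ elsewhere. In the identity $\sum_sm(u-Tu)=0$, every term is nonpositive, and the terms with $m<0$ are negative. Hence $m\ge0$. Since $T1=\gamma$, we also have $\sum_sm=0$, so $m=0$. By (A.6), $A^+=0$. Thus $\pi^+$ is optimal, and $\omega$ maximizes $L$.

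To prove the claim, fix $s$. Let $\mathbb E$ average over $a\sim\pi(\cdot\,|\,s)$, and put $y=Pu(s,\cdot)\in[0,1]$ and $z=-4A(s,\cdot)/\gamma$. Then $\mathbb Ez=0$ and
$$Tu(s)=(1-\lambda)\,\gamma\,\mathbb Ey+\lambda\,\gamma\,\mathbb E[(1+z)y],\qquad\lambda=\eta\gamma/4<1. \tag{A.7}$$

*Proof of (a).* Let $v=V(s)$. Since $y\le1-\gamma+Q$, we have $\gamma\,\mathbb Ey\le\overline u(s)-(1-\gamma)^2$.

Consider the affine function $\ell(t)=\overline u(s)+(\gamma-4v)(t-v)$. It is nonnegative on $[0,1]$, because $\ell(0)=1-\gamma+4v^2$ and $\ell(1)=(1-2v)^2$. Moreover,
$$\ell(Q)-(\gamma-4A)(1-\gamma+Q)=(1-\gamma+2A)^2\ge0.$$
Hence $\gamma(1+z)y=(\gamma-4A)y\le\ell(Q)$, for either sign of $\gamma-4A$. Since $\mathbb E\ell(Q)=\overline u(s)$, (A.7) gives (a).

*Proof of (b).* By (A.6), $A^+$ has the same sign as $z$. With $b=4G(s)/\gamma$, the identity $Q^+-Q=\gamma PG$ reads
$$4PG=b+z+4A^+/\gamma.$$
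Since $PG\ge0$, every action has $z\ge-b$. Since $PG\le1$ and some action has $z\ge0$, we get $b\le4$. The bound $u\ge\underline u$ gives
$$6y\ge b-1+z+4A^+/\gamma. \tag{A.8}$$

We have $\mathbb E[e^{\eta A}A^+]=0$. Both $1-e^{\eta A}$ and $(1+z)_+-e^{\eta A}$ have the sign of $z$, so
$$\mathbb EA^+\ge0,\qquad\mathbb E[(1+z)_+A^+]\ge0. \tag{A.9}$$
In particular, $6\,\mathbb Ey\ge(b-1)_+$. We now show that $6\,\mathbb E[(1+z)y]\ge(b-2)_+$.

*Case $b\le1$.* Here $1+z\ge0$, and the bound is immediate.

*Case $1<b\le2$.* It suffices to check that $(1+z)y\ge(1-1/b)z$ for every action. For $z\le-1$, this follows from $y\le1$ and $z\ge-b$. For $-1\le z\le0$, the left side is nonnegative. For $z>0$, (A.8) and $b\ge2\sqrt{b-1}$ give
$$6(1+z)y\ge(1+z)(b-1+z)\ge4z\sqrt{b-1}\ge6(1-1/b)z.$$

*Case $2<b\le4$.* Let $f(z)=(1+z)(b-1+z)$ for $z\ge-1$, and $f(z)=6(1+z)$ otherwise. By (A.8), (A.9) and $y\le1$, we have $6\,\mathbb E[(1+z)y]\ge\mathbb Ef(z)$. It therefore suffices to check that
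$$f(z)\ge b-2+(7-8/b)z\qquad\text{for }z\ge-b.$$
For $z\ge-1$, the difference is $z^2+(b+8/b-7)z+1$, which is nonnegative because $5\le b+8/b\le6$. On $[-b,-1]$, the difference is affine, nonnegative at $-1$ and zero at $-b$.

By (A.7) and $\gamma\le1/2$, we conclude that
$$Tu(s)\ge\tfrac\gamma6(b-2)_+=\tfrac16\bigl(4G(s)-2\gamma\bigr)_+\ge\underline u(s).\qquad∎$$

### A.5 Proof of Theorem 4.2

**Construction.** Take a loopless multigraph without isolated vertices. The states are its edges, its vertices and an absorbing state $\bot$. The actions are the pairs $(a_1,a_2)\in\{\pm1\}^2$.

From an edge $e$, the process moves to the endpoint $e(a_2)$. From a vertex, it moves to $\bot$. The initial distribution puts mass $1/3$ uniformly on edges, mass $1/3$ on vertices in proportion to their degrees, and mass $1/3$ on $\bot$.

For every policy, $2\nu_\pi=\zeta$ on edges and $\zeta\le2\nu_\pi\le2\zeta$ on vertices. The value $\nu_\pi(\bot)$ does not depend on $\pi$. Hence $C\le2$.

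Let $\alpha=\xi^2\delta$ and $\beta=\xi^3\delta$, where $\xi\le1/2$ is a rational constant chosen below. Task $j\in\{\pm1\}$ pays $\frac12+2j\alpha a_1$ at edges, $\frac12+2j\beta a_1$ at vertices, and $\frac12$ at $\bot$. Thus $\delta_r=2\alpha\le\delta$.

**Expansion of $L$.** Let $x_u\in[-1,1]$ be the mean of $a_1$ under $\pi$ at vertex $u$. Then
$$Q_j(u,a)=\tfrac12+j\beta a_1,\qquad Q_j(e,a)=\tfrac12+j\bigl(\alpha a_1+\tfrac\beta2x_{e(a_2)}\bigr),$$
and $J_1(\pi)+J_{-1}(\pi)=1$.

At each state, $\langle\pi^+,A\rangle=\int_0^\eta\operatorname{Var}_{\pi_t}(Q)\,dt$, where $\pi_t\propto\pi e^{tQ}$. The derivative of this variance is a third central moment, which is bounded by the cube of the range of $Q$. Lemma C.1 therefore gives
$$L(\pi)=\frac12+\frac\eta3\,\mathbb E_e\operatorname{Var}_{\pi(\cdot|e)}\bigl(\alpha a_1+\tfrac\beta2x_{e(a_2)}\bigr)+O(\eta\beta^2+\eta^2\alpha^3).$$
Here $e$ is a uniform edge, and the implied constant is absolute.

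For $e=uv$, the variance is at most $(\alpha+\frac\beta4|x_u-x_v|)^2$. Equality holds when $\pi(\cdot\,|\,e)$ splits evenly between a maximizing and a minimizing action. Define
$$\operatorname{cut}(x)=\tfrac12\mathbb E_e|x_u-x_v|,\qquad\lambda=\frac{\eta\alpha\beta}3=\frac{\xi^5\eta\delta^2}3,\qquad\tilde L=\frac{L-\frac12-\frac13\eta\alpha^2}\lambda.$$
After this normalization, all error terms are $O(\xi)$. Fix $\xi$ so that their total is at most $1/200$. Then:

- every policy satisfies $\tilde L\le\operatorname{cut}(x)+1/200$;
- every $x$ is realized by a policy with $\tilde L\ge\operatorname{cut}(x)-1/200$.

Set $c_0=\xi^5/300$, so that $c_0\eta\delta^2=\lambda/100$.

**Part (ii).** Let $\mathrm{OPT}\ge1/2$ be the largest fraction of edges in a cut. A policy with gap at most $\lambda/100$ satisfies
$$\operatorname{cut}(x)\ge\mathrm{OPT}-\tfrac1{50}\ge\tfrac{24}{25}\mathrm{OPT}.$$
Thresholding $x$ at a uniform point of $[-1,1]$ cuts an expected fraction $\operatorname{cut}(x)$ of the edges. The best threshold can be found by enumeration. Since $24/25>16/17$, Lemma C.2 applies.

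**Part (i).** Use the cube graph on $\{\pm1\}^3$. It is bipartite, so $\max\tilde L\ge1-1/200$.

Flipping $a_1$ at all states exchanges the two tasks and preserves $L$. Flipping $a_2$ at a vertex or at $\bot$ also preserves $L$. When the vertex policies are uniform, all vertices have equal values, both before and after adaptation. In that case, flipping $a_2$ at an edge preserves $L$ too.

Hence, at $\theta=0$, the four partial derivatives belonging to any one state are equal. They sum to zero, so $\theta=0$ is stationary. It has $x=0$, so its gap is at least $0.99\lambda$.

For the local maximizer, let $x^0_u=u_1u_2$. This assignment cuts two of the three edges at each vertex. Put $t_u=1-x_u^0x_u\ge0$, and consider the compact set of policies with $t_u\le1$ for all $u$.

On this set, an edge cut by $x^0$ has $|x_u-x_v|=2-t_u-t_v$. Any other edge has $|x_u-x_v|\le t_u+t_v$. Therefore
$$\operatorname{cut}(x)\le\frac23-\frac1{24}\sum_ut_u.$$
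A maximizer of $L$ on the set has $\tilde L\ge2/3-1/200$, which forces $\sum_ut_u\le0.24<1$. It is therefore a local maximizer over all policies. Its gap is at least $(1/3-1/100)\lambda$. ∎

### A.6 Proof of Theorem 5.1

The state visitation measure does not depend on the policy, so we may argue one state at a time. For a reward vector $r$ and a distribution $p$ on $\mathcal A$, let
$$Z(p)=\langle p,e^{kr}\rangle,\qquad f(p)=\langle p,re^{kr}\rangle/Z(p).$$
Then $L$ is the average of $f$ over states and tasks.

Take $p=\pi(\cdot\,|\,s)$ and $p^*=\pi^*(\cdot\,|\,s)$. Set $\Delta=f(p^*)-f(p)$ and $\lambda=Z(p^*)/Z(p)$. Direct calculation gives
$$f\bigl((1-t)p+tp^*\bigr)-f(p)=\frac{t\lambda\Delta}{1-t+t\lambda}. \tag{A.10}$$
So $L(\pi^*)-L(\pi)-D[\pi^*-\pi]$ is the average of $\Delta(1-\lambda)$.

**Part (i).** With $p_t\propto pe^{tr}$,
$$kf(p)-\log Z(p)=\int_0^kt\operatorname{Var}_{p_t}(r)\,dt\in[0,k^2/8].$$
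Thus $x=k\Delta$ and $y=\log\lambda$ satisfy $|x-y|\le k^2/8$. The product $x(1-e^y)$ is positive only if $x$ and $y$ have opposite signs. In that case $|x|+|y|\le k^2/8$, and
$$k\Delta(1-\lambda)\le(e^{|x|}-1)(e^{|y|}-1)\le(e^{k^2/16}-1)^2.$$

**Part (ii).** At a tabular stationary point we have $D=0$, so the upper bound follows from (i).

For the lower bound, take one state, four actions and four tasks, with rewards
$$(0,1,c_1,c_1),\quad(1,0,c_1,c_1),\quad(c_2,c_2,0,1),\quad(c_2,c_2,1,0).$$
Let $p=(\frac12,\frac12,0,0)$ and $p^*=(0,0,\frac12,\frac12)$, and put
$$\kappa=\frac{ke^k}{1+e^k}-\log\frac{1+e^k}2=(1+o(1))\frac{k^2}8.$$
The first two tasks have $\log\lambda_1=k\Delta_1+\kappa$. The last two have $\log\lambda_2=k\Delta_2-\kappa$.

Fix $a\in(0,1)$. Choose $c_1,c_2$ so that $k\Delta_1=-\kappa/2$ and $k\Delta_2=\kappa(1+a\kappa)/2$. Both tend to $1/2$ as $k\to0$, so they are valid rewards for small $k$. Then $\lambda_{1,2}=1\pm\kappa/2+O(\kappa^2)$. By (A.10), uniformly in $t\in[0,1]$,
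$$L\bigl((1-t)p+tp^*\bigr)-L(p)=\frac{\kappa^2}{4k}\bigl(at-t(1-t)+O(\kappa)\bigr).$$

For small $k$, the minimum over $t$ is attained in $(0,1)$. The objective is invariant under swapping the first two actions, and under swapping the last two. So this minimizer along the segment is a stationary point with full support.

Its gap is at least $L(p^*)-L(p)=(a-o(1))k^3/256$. Letting $a\to1$ gives the claim.

**Part (iii).** The claim is trivial for one action. Otherwise, the hypothesis forces $k\le1/9$. Let $d=\frac12\|p^*-p\|_1$ and $m=\langle p^*-p,r\rangle$.

If a function $g$ satisfies $|g'-1|\le\varepsilon$ on $[0,1]$, then $|\langle p^*-p,g(r)\rangle-m|\le\varepsilon d$. Applying this to $g(r)=e^{kr}/(kZ(p))$ and to $g(r)=e^{kr}(r-f(p))/Z(p^*)$ gives
$$|(\lambda-1)/k-m|\le2kd,\qquad|\Delta-m|\le5kd.$$
Let $\bar m$ be the root mean square of $m$ over the tasks. By hypothesis, $\bar m\ge9kd$. The task average of $\Delta(\lambda-1)/k$ is therefore at least
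$$\bar m^2-7kd\,\bar m-10k^2d^2\ge0.\qquad∎$$

## B Proof of Auxiliary Result

### B.1 Proof of Proposition 3.2

Differentiate $V=\langle\pi,c+KV\rangle$ along a path with velocity $x$. Since $\langle x,1\rangle=0$, we get $\dot V=u_x$ and $\dot Q=Ku_x$.

By (2.2), $\dot\pi^+=wx+\eta\pi^+Ku_x-\pi^+g$, where $g$ is a function of the state. Applying the formula for $\dot V$ to the path $\pi^+$, and using $\langle\pi^+,A^+\rangle=0$, gives (3.1).

For $x=\pi g$, we have $u_x=0$ and $\langle wx,A^+\rangle=0$, so $D[\pi g]=0$. Finally, the velocity of $\pi_{\omega+tv}$ is $\pi(\phi^\top v-\langle\pi,\phi^\top v\rangle)/\tau$. ∎

### B.2 Proof of Lemma 3.3

Advantages are at most one in absolute value, and $w\pi=\pi^+$. So (3.1) gives
$$|D_{M_i}[\pi h]|\le H\|h\|_{1,\sigma_i}+\eta H^2\|h\|_{1,\varsigma_i}.$$
Thus $h\mapsto D[\pi h]$ extends to $L_1(\varrho)$ with norm at most $2H(1+\eta H)$. By Proposition 3.2,
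$$D[\pi h]=\nabla L(\omega)^\top v+D[\pi(h-\phi^\top v/\tau)].$$
For $\|v\|_2\le R$, the first term is at most $R\epsilon$. Taking the infimum over $v$ completes the proof. ∎

## C Auxiliary Lemma

**Lemma C.1 (Performance Difference; Kakade and Langford, 2002).** For any two policies $\mu$ and $\pi$ in one MDP,
$$V^\mu-V^\pi=(I-K_\mu)^{-1}\langle\mu,A^\pi\rangle.$$

*Proof.* Applying $I-K_\mu$ to the left side gives $\langle\mu,c+KV^\pi\rangle-V^\pi=\langle\mu,A^\pi\rangle$. ∎

**Lemma C.2 (Hardness of Max-Cut; Håstad, 2001).** For every constant $a>16/17$, it is NP-hard to find a cut of a given multigraph whose size is at least $a$ times the maximum.
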